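# The Minimax Regret of Offline Policy Learning under Weak Overlap and Infinite Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In offline policy learning, rarely logged actions produce importance weights that are unbounded and may have infinite variance. The optimal regret over policy classes of finite Natarajan dimension has remained undetermined, even when the weights of the comparator are bounded. We determine it up to universal constants for every tail of the comparator's weights, every number of actions and every confidence level, when rewards have a finite moment of order $\beta\in(1,2]$. One learner, which maximizes a chain of log-truncated scores, attains the optimum for all tails at once. The result closes the gap between the known bounds for pessimistic policy learning and identifies when a logarithm of the sample size is unavoidable. It also covers infinitely many actions, where learners confined to the policy class can fail.

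**Keywords:** offline policy learning, weak overlap, infinite variance, minimax regret, Natarajan dimension, log-truncation.

## 1 Introduction

### 1.1 Backgrounds

Offline policy learning seeks a good decision rule from data collected by another rule, the logging policy. The classical theory assumes uniform overlap: every action is logged with probability bounded away from zero. Regret of order $n^{-1/2}$ is then attainable from $n$ observations (Kitagawa and Tetenov, 2018; Athey and Wager, 2021; Zhou et al., 2023). Uniform overlap often fails, and inverse propensity weights can then have infinite variance (Khan and Tamer, 2010; Ma and Wang, 2020).

Pessimistic methods need overlap only for the policy with which the learner is compared. Suppose there are $K$ actions, rewards are bounded, the policy class has Natarajan dimension $d$, and the comparator's inverse propensity is at most $M$. At fixed confidence, Jin et al. (2025) prove an upper bound of order $\sqrt{Md\log(nK)/n}$ and a lower bound of order $\sqrt{Md/n}$.

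Three questions remain. Which of the logarithmic factors are necessary? What is the optimal regret when the comparator's own weights, or the rewards, are heavy-tailed? Can it be attained without knowing the tail of the weights?

### 1.2 Contributions

We answer these questions for i.i.d. logged data.

**One formula for every tail.** Theorems 1 and 2 show that the minimax regret equals the value of the convex program (2), up to universal constants. The learner of Theorem 1 does not use the tail, and it competes with all policies in the class simultaneously.

**The exact logarithmic factors.** In the setting of Jin et al., the optimal rate is $\sqrt{Md\log\min(M,K)/n}$, so neither earlier bound is tight in general. If the weights have only a bounded variance, or a bounded moment of lower order, a factor $\log(n/d)$ must multiply $d$. This happens already with two actions.

**Arbitrarily many actions.** Our bounds stay finite for $K=\infty$. Proposition 3 shows that no learner which outputs a member of the class, or a mixture of members, can have this guarantee.

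### 1.3 Related works

Variance-penalized policy learning goes back to Swaminathan and Joachims (2015). Gabbianelli et al. (2024) and Sakhi et al. (2024) smooth the importance weights, which lets them treat unbounded weights with bounded rewards. Their complexity term is the log-cardinality of the class or a divergence from a prior. Counting patterns in a Natarajan class turns such a term into $d\log(nK)$. Table 1 compares the results.

*Table 1: Regret for bounded rewards, fixed confidence and large $n$. Here $W$ is the comparator's inverse propensity.*

| Condition | Earlier results | Minimax rate (this paper) |
|---|---|---|
| $W\le M$ | between $\sqrt{Md/n}$ and $\sqrt{Md\log(nK)/n}$ | $\sqrt{Md\log\min(M,K)/n}$ |
| $\mathbb EW^\gamma=O(1)$, $0<\gamma\le1$ | upper bounds through smoothed weights | $(d\log(n/d)/n)^{\gamma/(1+\gamma)}$ for all $K$ |
| $\mathbb P(W>2^k)\le2^{-k}$ for all $k$ | upper bounds through smoothed weights | $\log(n/d)\sqrt{d/n}$ for all $K$ |

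Our upper bound combines several known ideas.

- Log-truncation is due to Catoni (2012). We use its version for $\beta$-th moments (Chen et al., 2021) with a union bound over a finite cover, as in Xu et al. (2022).
- Robust estimates of increments are chained by Bartl and Mendelson (2025).
- Hopkins et al. (2022) build covers by running a realizable learner on all labelings of an unlabeled sample.
- Our realizable learner is transductive halving (see Kakade and Kalai, 2005). We give it a high-probability guarantee by the suffix argument of Aden-Ali et al. (2023).
- Cohen et al. (2025) reduce multiclass problems to short lists of labels.

Our lower bound uses rare large rewards (Bubeck et al., 2013), signals hidden among many locations (Massart and Nédélec, 2006), and the second moment method on a tree (Arias-Castro et al., 2008).

Two steps are specific to our problem. First, the contexts on which the comparator is poorly logged need not form a learnable set. We guess which *blocks* of the sample avoid this set, at a cost of one bit per block. Second, we match the resulting chain, scale by scale, with a single class built from trees.

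### 1.4 Notations and organizations

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. Subscripts show further dependence of the constant. Throughout, $\delta\in(0,1/8]$, $L=\lceil\log(1/\delta)\rceil$ and $\beta^*=\beta/(\beta-1)\ge2$.

A class $\Pi$ *shatters* $x_1,\dots,x_m$ if there are two-element action sets $B_1,\dots,B_m$ such that each element of $B_1\times\dots\times B_m$ equals $(\pi(x_1),\dots,\pi(x_m))$ for some $\pi\in\Pi$. The *Natarajan dimension* is the largest such $m$.

Section 2 presents the learner and the main results. Section 3 works out examples, and Section 4 discusses what remains open. All proofs are in the appendix.

## 2 Learning with log-truncated scores and main results

### 2.1 Problem setup

Contexts lie in a standard Borel space $\mathcal X$, on which we fix a measurable linear order $\preceq$. The actions are the integers $0\le a<K$, where $2\le K\le\infty$.

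We observe $n$ independent copies of $(X,A,R)$. The context $X$ has an unknown law $P$. The action $A$ is drawn from a known logging policy $\mu(\cdot\mid X)$. The reward $R$ is drawn from an unknown law $\nu_{X,A}$ with mean $r(X,A)$.

The value of a policy is $V(\pi)=\mathbb E\,r(X,\pi(X))$. The learner is given a class $\Pi$ of deterministic policies and may output any policy $\hat\pi$, possibly randomized. Its regret against a comparator $\pi\in\Pi$ is $V(\pi)-V(\hat\pi)$. We use two conditions.

- **(C.1) Reward moment.** For a known $\beta\in(1,2]$, every $\nu_{x,a}$ has $\beta$-th absolute moment at most $1$. In particular, $|r|\le1$.
- **(C.2) Policy class.** The Natarajan dimension of $\Pi$ is at most $d$, where $d\ge1$. For each finite vector of actions, the set of context tuples on which $\Pi$ realizes it is measurable.

Put $w(x,a)=1/\mu(a\mid x)\in[1,\infty]$ and $W_\pi=w(X,\pi(X))$. When $W_\pi$ is finite, the importance weight $w(X,A)\mathbf 1\{A=\pi(X)\}$ has $(1+\gamma)$-th moment $\mathbb EW_\pi^\gamma$. Its variance is therefore infinite when $\mathbb EW_\pi=\infty$.

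A *profile* is a nondecreasing sequence $q=(q_k)_{k\ge1}$ in $[2,\infty]$. We call $\pi$ *$q$-covered* if

$$\mathbb P(W_\pi>q_k)\le2^{-k}\qquad\text{for all }k\ge1.\tag{1}$$

Every policy has a smallest such profile, denoted by $q(\pi)$.

### 2.2 Log-truncated scores and our learner

We add a formal action $\bot$ with $r(x,\bot)=-1$ and $w(x,\bot)=1$. Replacing $\bot$ by a real action never lowers the value of a policy. The first $\lfloor n/2\rfloor$ contexts are used to build candidates. The remaining $N=\lceil n/2\rceil$ observations are used to score them.

**Step 1: candidates.** For $j\ge1$, let $\mathcal A_j(x)$ consist of the $\min(2^j,K)$ most probable actions under $\mu(\cdot\mid x)$. Ties between actions are always resolved in favor of the smaller one. For a finite set $Z\subset\mathcal X$, define

$$F_j(Z)=\{\pi|_Z:\ \pi\in\Pi,\ \pi(z)\in\mathcal A_j(z)\text{ for all }z\in Z\}.$$

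For integers $k,j\ge1$, put $H=H_{k,j}=d(k+j)+L$. Call $(k,j)$ *available* if $2^{k+4}H\le n$. For each available pair, cut the first $2^{k+3}H$ contexts into $16H$ blocks of length $2^{k-1}$. A candidate is specified by three choices:

1. a set of $4H$ blocks, whose points we list in sample order as $z_1,\dots,z_m$, with $m=2^{k+1}H$;
2. a labeling $y\in F_j(\{z_1,\dots,z_m\})$;
3. a threshold $t$, equal to $1$ or to a finite number $w(X_i,a)$ with $i\le2^{k+3}H$ and $a\in\mathcal A_j(X_i)$.

For a context $x$ and $i\le m$, consider the labelings in $F_j(\{z_1,\dots,z_{i-1},x\})$ that agree with $y$ at every $z_l\preceq x$ with $l<i$. Let $p_i(x)$ be their most frequent label at $x$, or $0$ if there are none. Let $p(x)$ be the most frequent value among the $p_i(x)$ with $m/2<i\le m$. The candidate policy is

$$g(x)=\begin{cases}p(x),&w(x,p(x))\le t,\\ \bot,&\text{otherwise.}\end{cases}$$

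We call $(k,j,g,t)$ a *node*. The *root* is the additional node $(0,0,\bot,1)$, whose policy is constantly $\bot$.

**Step 2: scores.** There is a *link* from $(k',j',g',t')$ to $(k,j,g,t)$ whenever $k'<k$ and $j'\le j$. For such a link put $H=H_{k,j}$, $T=\max(t,t')$ and

$$Y_g=R\,w(X,A)\mathbf 1\{A=g(X)\}-\mathbf 1\{g(X)=\bot\},$$

$$\varphi(x)=2\cdot\mathbf 1\{g(x)\ne g'(x)\}\big(w(x,g(x))^{\beta-1}+w(x,g'(x))^{\beta-1}\big).$$

Let $\psi(z)=\operatorname{sign}(z)\log(1+|z|+|z|^\beta)$. The score of the link is

$$\widehat S=\max_{\alpha}\frac1{N\alpha}\Big[\sum_i\psi\big(\alpha(Y_{g,i}-Y_{g',i})\big)-2\alpha^\beta\sum_i\varphi(X_i)-108H\Big].$$

The sums run over the last $N$ observations. The maximum runs over $\alpha=(H/(Nv))^{1/\beta}$ with $v\in\{2^{2-l}T^{\beta-1}:l=0,\dots,k\}$.

**Step 3: selection.** Among all paths of links that start at the root, including the empty path, choose one with the largest total score. Output its last policy, with $\bot$ replaced by action $0$.

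### 2.3 Main results

For a profile $q$, define

$$j_k=\lceil\log_2\min(q_k,K)\rceil,\qquad D_k=d(k+j_k)+L,$$

and

$$\rho_n(q)=\sup\Big\{\sum_{k\ge1}2^{-k}\Delta_k:\ 0\le\Delta_k\le1,\ \ n\sum_{l\le k}\frac{2^{-l}\Delta_l^{\beta^*}}{q_l}\le D_k\ \text{ for all }k\Big\}.\tag{2}$$

A sequence $\Delta$ that satisfies these constraints is called *admissible*.

**Theorem 1.** *Under (C.1) and (C.2), with probability at least $1-\delta$, the learner of Section 2.2 satisfies*

$$V(\pi)-V(\hat\pi)\le C\rho_n(q(\pi))\qquad\text{for all }\pi\in\Pi,$$

*where $C$ is a universal constant.*

**Theorem 2.** *For every $d\ge1$ and $2\le K\le\infty$, there is a class $\Pi$ of Natarajan dimension at most $d$ with the following property. For all $n,\beta,\delta$ and every profile $q$, there are $P$ and $\mu$ under which all policies in $\Pi$ are $q$-covered, and for every learner there are reward laws satisfying (C.1) and a policy $\pi\in\Pi$ with*

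$$\mathbb P\big(V(\pi)-V(\hat\pi)\ge2^{-17}\rho_n(q)\big)>\delta.$$

*The learner may know $P$, $\mu$ and $q$. For $\beta=2$ the rewards can be taken in $\{-1,0,1\}$.*

**Remark.** In (2), $\Delta_k$ represents a reward gap on a fraction $2^{-k}$ of the contexts, where the comparator's action is logged with probability $1/q_k$. The left side of the $k$-th constraint measures the information in the data about the first $k$ levels. The right side measures what the class can hide. Each of its $d$ dimensions hides of order $k$ bits in the choice of contexts and $j_k$ bits in the choice of action.

**Remark.** Admissibility implies

$$\Delta_k\le(2^kq_kD_k/n)^{1/\beta^*}.\tag{3}$$

Hence $\rho_n(q)\to0$ whenever all $q_k$ are finite, even for $K=\infty$. In supervised classification with infinitely many labels, finite Natarajan dimension does not imply learnability (Brukhim et al., 2022). Here the logging policy supplies short lists that usually contain the comparator's action.

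Our learner may leave $\Pi$. The next result shows that this is necessary. It adapts an example of Daniely and Shalev-Shwartz (2014).

**Proposition 3.** *For every $n$ there is a class $\Pi$ of Natarajan dimension at most $1$, with $K\le2^{8n}+1$ actions, for which the following holds. Every learner that outputs a mixture of policies in $\Pi$ has, on some instance with rewards in $\{0,1\}$, expected regret at least $3/8$ against a comparator with $W_\pi=1$.*

## 3 Examples for Theorems 1 and 2

For a condition on $W_\pi$, define the minimax regret

$$\mathcal R_n=\sup_\Pi\ \inf_{\hat\pi}\ \sup\ \big\{(1-\delta)\text{-quantile of }V(\pi)-V(\hat\pi)\big\}.$$

The outer supremum is over classes with $K$ actions that satisfy (C.2). The inner one is over instances satisfying (C.1) and comparators meeting the condition. For condition (1), Theorems 1 and 2 state that

$$\mathcal R_n\asymp\rho_n(q).$$

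In the examples we write $D^\circ=d\log_2\min(M,K)+L$.

### 3.1 Bounded weights

**Corollary 4.** *Under the condition $W_\pi\le M$ almost surely, with $M\ge2$,*

$$\mathcal R_n\asymp\min\big\{1,(MD^\circ/n)^{1-1/\beta}\big\}.$$

For $\beta=2$, this removes the factor $\log n$ from the upper bound of Jin et al. (2025) and replaces $\log K$ by $\log\min(M,K)$. It also shows that the remaining logarithm is necessary.

### 3.2 Weights with a finite moment

**Corollary 5.** *Let $\gamma>0$ and $M\ge4$, and impose $\mathbb EW_\pi^\gamma\le M^\gamma$. Put $\Lambda=D^\circ+d\log_2(2+n/(Md))$.*

1. *If $\gamma>\beta-1$, then $\mathcal R_n\asymp_{\beta,\gamma}\min\{1,(MD^\circ/n)^{1-1/\beta}\}$.*
2. *If $\gamma\le\beta-1$, then $\mathcal R_n\asymp_\gamma\min\{1,(M\Lambda/n)^{\gamma/(1+\gamma)}\}$.*

Thus a logarithm of the sample size appears exactly when $\gamma\le\beta-1$. For instance, take two actions, bounded rewards and fixed confidence. A bound on the variance of the weights then gives the rate $\sqrt{d\log(n/d)/n}$. This rate does not improve even if the variance bound holds for every policy in the class.

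### 3.3 Uniformly distributed propensities

If $\mu(\pi(X)\mid X)$ is uniform on $(0,1)$, then $q_k(\pi)=2^k$ and the variance of the weights just fails to be finite. Many levels now contribute equally to (2).

**Corollary 6.** *Let $\beta=2$, $q_k=2^k$ and $\ell=\log_2(n/(d+L))\ge8$. Under condition (1), for every $K$,*

$$\mathcal R_n\asymp\sqrt{\ell(d\ell+L)/n}.$$

## 4 Discussion and Future Study

Our results concern sample complexity. The learner enumerates exponentially many candidates, and its constants are not optimized. It is open whether a small number of calls to an optimization oracle for $\Pi$ can give the same guarantee.

Theorem 2 concerns the hardest class of each dimension, and particular classes can be easier. We have also assumed a fixed, known logging policy and a known moment bound on the rewards. Finding the analogue of (2) for adaptively collected data or estimated propensities is a natural next problem.

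## References

- I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy (2023). Optimal PAC bounds without uniform convergence. *FOCS*.
- E. Arias-Castro, E. Candès, H. Helgason and O. Zeitouni (2008). Searching for a trail of evidence in a maze. *Annals of Statistics*.
- S. Athey and S. Wager (2021). Policy learning with observational data. *Econometrica*.
- D. Bartl and S. Mendelson (2025). Uniform mean estimation via generic chaining. arXiv:2502.15116.
- N. Brukhim, D. Carmon, I. Dinur, S. Moran and A. Yehudayoff (2022). A characterization of multiclass learnability. *FOCS*.
- S. Bubeck, N. Cesa-Bianchi and G. Lugosi (2013). Bandits with heavy tail. *IEEE Transactions on Information Theory*.
- O. Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'IHP Probabilités et Statistiques*.
- P. Chen, X. Jin, X. Li and L. Xu (2021). A generalized Catoni's M-estimator under finite $\alpha$-th moment assumption with $\alpha\in(1,2)$. *Electronic Journal of Statistics*.
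- A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran and Q. Zhang (2025). Sample complexity of agnostic multiclass classification: Natarajan dimension strikes back. Preprint.
- A. Daniely and S. Shalev-Shwartz (2014). Optimal learners for multiclass problems. *COLT*.
- G. Gabbianelli, G. Neu and M. Papini (2024). Importance-weighted offline learning done right. *ALT*.
- D. Haussler and P. Long (1995). A generalization of Sauer's lemma. *Journal of Combinatorial Theory A*.
- M. Hopkins, D. Kane, S. Lovett and G. Mahajan (2022). Realizable learning is all you need. *COLT*.
- Y. Jin, Z. Ren, Z. Yang and Z. Wang (2025). Policy learning "without" overlap: pessimism and generalized empirical Bernstein's inequality. *Annals of Statistics*.
- S. Kakade and A. Kalai (2005). From batch to transductive online learning. *NIPS*.
- S. Khan and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica*.
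- T. Kitagawa and A. Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*.
- X. Ma and J. Wang (2020). Robust inference using inverse probability weighting. *Journal of the American Statistical Association*.
- P. Massart and É. Nédélec (2006). Risk bounds for statistical learning. *Annals of Statistics*.
- O. Sakhi, I. Aouali, P. Alquier and N. Chopin (2024). Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*.
- A. Swaminathan and T. Joachims (2015). Batch learning from logged bandit feedback through counterfactual risk minimization. *JMLR*.
- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- L. Xu, F. Yao, Q. Yao and H. Zhang (2022). Non-asymptotic guarantees for robust statistical learning under infinite variance assumption. arXiv:2201.03182.
- Z. Zhou, S. Athey and S. Wager (2023). Offline multi-action policy learning: generalization and optimization. *Operations Research*.

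## Appendix A. Proofs

### A.1 Useful lemmas on candidates and scores

We use the multiclass Sauer lemma of Haussler and Long (1995): a subset of $\{1,\dots,s\}^m$ of Natarajan dimension at most $d$ has at most $\sum_{i\le d}\binom mi\binom s2^i$ elements.

**Lemma 7 (Number of candidates).** *Let $(k,j)$ be available, with $H$ and $m$ as in Step 1. Then $|F_j(Z)|\le e^{2.4H}$ whenever $|Z|\le m$, and there are at most $e^{16H}$ nodes with index $(k,j)$.*

*Proof.* Relabel each list $\mathcal A_j(z)$ by numbers in $\{1,\dots,2^j\}$. This preserves the dimension. Since $m\ge d$, the Sauer lemma gives

$$\log|F_j(Z)|\le d\log\frac{em4^j}{d}=d\log\frac{eH}{d}+d(k+1+2j)\log2\le H+2H\log2\le2.4H.$$

There are at most $2^{16H}\le e^{11.1H}$ choices of blocks. Since $H\ge k+j+1\ge3$, there are at most $1+2^{k+j+3}H\le e^{2H}$ thresholds. Multiplying the three counts proves the claim. ∎

**Lemma 8 (Approximation).** *Let $\pi\in\Pi$ be $q$-covered. Suppose $q_k<\infty$ and $(k,j_k)$ is available. With probability at least $1-4e^{-2D_k}$, some node $(k,j_k,g,t)$ satisfies*

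$$t\le q_k\qquad\text{and}\qquad P(g\ne\pi)\le50\cdot2^{-k}.$$

*Proof.* Write $j=j_k$, $H=D_k$, $W(x)=w(x,\pi(x))$ and $E=\{x:W(x)\le q_k\}$. At most $\min(q_k,K)\le2^j$ actions have probability at least $1/q_k$. Hence $\pi(x)\in\mathcal A_j(x)$ for all $x\in E$.

*Choice of blocks.* Call a block clean if all its points lie in $E$. Blocks are clean independently, each with probability at least $1-2^{k-1}2^{-k}=1/2$. By Hoeffding's inequality, at least $4H$ of the $16H$ blocks are clean, except with probability $e^{-2H}$.

Condition on which blocks are clean, and choose the first $4H$ of them. Their points $z_1,\dots,z_m$ are then i.i.d. with law $P_E=P(\cdot\mid E)$. Choose $y$ to be the restriction of $\pi$, which belongs to $F_j(\{z_1,\dots,z_m\})$.

*Leave-one-out mistakes.* Fix a multiset of $i\le m$ points of $E$, with underlying set $Z$. Predict at each point from the other $i-1$ points by the rule of Step 1. At a repeated point the prediction is correct. At any other point $z$, the prediction is the most frequent label among the members of $F_j(Z)$ that agree with $\pi$ on all points of $Z$ before $z$.

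If this prediction is wrong, at most half of those members also agree with $\pi$ at $z$. Since $\pi|_Z$ always remains, the number of mistakes is at most $\log_2|F_j(Z)|\le3.5H$.

*Population error.* Let $I_i=\mathbf 1\{p_i(z_i)\ne\pi(z_i)\}$ and $\varepsilon_i=P_E(p_i\ne\pi)$. The sums below run over $m/2<i\le m$.

Condition on the multiset $\{z_1,\dots,z_i\}$ and on $z_{i+1},\dots,z_m$. These determine $I_{i+1},\dots,I_m$. By exchangeability, the conditional mean of $I_i$ is at most $3.5H/i\le7H/m$. Applying this successively for $i=m/2+1,\dots,m$ gives

$$\mathbb E\exp\Big(\sum I_i\Big)\le\exp\big(3.5(e-1)H\big)\le e^{7H}.$$

In the forward direction, $\mathbb E[e^{-I_i}\mid z_1,\dots,z_{i-1}]\le e^{-\varepsilon_i/2}$. Therefore $\mathbb E\exp(\sum\varepsilon_i/2-\sum I_i)\le1$.

By Markov's inequality, except with probability $2e^{-2H}$,

$$\sum I_i\le9H\qquad\text{and}\qquad\sum\varepsilon_i\le2\sum I_i+4H\le22H.$$

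If $p(x)\ne\pi(x)$, at least $m/4$ of the voters are wrong at $x$. Thus $P_E(p\ne\pi)\le88H/m=44\cdot2^{-k}$.

*Choice of threshold.* Let $t$ be the largest value $W(X_i)\le q_k$ with $i\le2^{k+3}H$, or $1$ if there is none. This is an allowed threshold. Let $t^*$ be the smallest $u\ge1$ with $P(u<W\le q_k)\le2^{-k}$.

If $t^*=1$, then $t\ge t^*$. Otherwise $P(t^*\le W\le q_k)\ge2^{-k}$, so $t\ge t^*$ except with probability $e^{-8H}$. When $t\ge t^*$, we have $P(W>t)\le2\cdot2^{-k}$.

Finally, $g(x)=\pi(x)$ whenever $W(x)\le t$ and $p(x)=\pi(x)$. Since $\{W\le t\}\subset E$, we obtain $P(g\ne\pi)\le46\cdot2^{-k}$. ∎

**Lemma 9 (Accuracy of scores).** *With probability at least $1-\delta/2$, every link satisfies*

$$0\le V(g)-V(g')-\widehat S\le221\,\max\{2\mathbb E\varphi,\ 2^{2-k}T^{\beta-1}\}^{1/\beta}\,(H/N)^{1/\beta^*}.$$

*Proof.* Condition on the first part of the sample, and fix a link and a grid value $\alpha$. Put $f=Y_g-Y_{g'}$ and $\xi=\alpha^\beta\varphi(X)$.

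We have $\mathbb Ef=V(g)-V(g')$. By (C.1), $\mathbb E[|Y_g|^\beta\mid X]\le w(X,g(X))^{\beta-1}$, and likewise for $g'$. Since $f=0$ where $g=g'$, it follows that $\mathbb E|f|^\beta\le\mathbb E\varphi$. Also $\varphi\le4T^{\beta-1}$, so $0\le\xi\le2^kH/N\le1$ by availability.

For $\beta\in(1,2]$ we have $2|z|^\beta+|z|^{2\beta}\ge z^2$, that is,

$$(1+|z|+|z|^\beta)(1-|z|+|z|^\beta)\ge1.$$

Hence $e^{\pm\psi(z)}\le1\pm z+|z|^\beta$, which gives

$$\mathbb Ee^{\pm\psi(\alpha f)}\le\exp(\pm\alpha\mathbb Ef+\mathbb E\xi).$$

Since $\xi\in[0,1]$, we also have $\mathbb Ee^{\xi}\le e^{2\mathbb E\xi}$ and $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$. Put $\Gamma=36H$. By Markov's inequality, except with probability $4e^{-\Gamma}$,

$$\Big|\sum_i\psi(\alpha f_i)-N\alpha\mathbb Ef\Big|\le N\mathbb E\xi+\Gamma,\qquad\sum_i\xi_i\le2N\mathbb E\xi+\Gamma,\qquad N\mathbb E\xi\le2\sum_i\xi_i+2\Gamma.$$

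Together these imply

$$N\alpha\mathbb Ef-5N\mathbb E\xi-6\Gamma\ \le\ \sum_i\psi(\alpha f_i)-2\sum_i\xi_i-3\Gamma\ \le\ N\alpha\mathbb Ef.\tag{4}$$

By Lemma 7, the number of pairs consisting of a link into index $(k,j)$ and a grid value is at most $kj(k+1)e^{32H}\le e^{34H}$. So (4) holds for all links and grid values, except with probability at most $4\sum_{k,j\ge1}e^{-2H_{k,j}}\le\delta/2$.

The right inequality in (4) gives $\widehat S\le\mathbb Ef$. For the other direction, take the smallest grid value $v\ge\mathbb E\varphi$. It exists and is at most $\max\{2\mathbb E\varphi,2^{2-k}T^{\beta-1}\}$. For the corresponding $\alpha$,

$$\mathbb Ef-\widehat S\le5\alpha^{\beta-1}v+\frac{216H}{N\alpha}=221\,v^{1/\beta}(H/N)^{1/\beta^*}.\qquad∎$$

### A.2 The proof of Theorem 1

Fix $\pi\in\Pi$, and write $q=q(\pi)$, $W=W_\pi$ and $\rho=\rho_n(q)$.

**The last level.** The integers $k\ge1$ with $2^{k+4}q_kD_k\le n$ form an initial segment $\{1,\dots,\kappa\}$, possibly with $\kappa=0$. Since $\beta^*\ge2$, the sequence equal to $1/4$ at $\kappa+1$ and to zero elsewhere is admissible. Hence

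$$2^{-\kappa}\le8\rho.\tag{5}$$

Regret never exceeds $2$, so we may assume $\kappa\ge1$.

For $k\le\kappa$, the pair $(k,j_k)$ is available and $q_k$ is finite. Moreover, $4\sum_ke^{-2D_k}\le\delta/2$. Thus, with probability at least $1-\delta$, the conclusion of Lemma 9 holds together with that of Lemma 8 for all $k\le\kappa$. We work on this event.

**A path approximating $\pi$.** Starting from $\kappa$, repeatedly move from $k$ to the largest $k'\ge1$ with $D_{k'}\le D_k/2$, or to $0$ if there is none. List the visited integers as $0=k_0<k_1<\dots<k_B=\kappa$. For $1\le b\le B$, set

$$J_b=\{k_{b-1}+1,\dots,k_b\},\qquad v_b=\sum_{l\in J_b}2^{-l}q_l^{\beta-1}.$$

By construction,

$$\sum_{c=1}^bD_{k_c}\le2D_{k_b},\qquad D_l>D_{k_b}/2\quad\text{for }l\in J_b.\tag{6}$$

Let $g_b$ be the policy of the node given by Lemma 8 at level $k_b$, and let $g_0\equiv\bot$. These nodes form a path from the root. With the convention $q_0=1$, the two conclusions of Lemma 8 and the bound (1) also hold at level $0$.

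**The moment of each link.** Consider the $b$-th link, and write $k=k_b$ and $k'=k_{b-1}$. We have $P(g_b\ne g_{b-1})\le75\cdot2^{-k'}$ and $w(X,g_{b-1}(X))\le q_{k'}$. Since $w(X,g_b(X))\le q_k$,

$$w(X,g_b(X))^{\beta-1}\le q_{k'}^{\beta-1}+q_k^{\beta-1}\mathbf 1\{g_b(X)\ne\pi(X)\}+W^{\beta-1}\mathbf 1\{q_{k'}<W\le q_k\}.$$

By (1), the last term has mean at most $\sum_{l\in J_b}2^{1-l}q_l^{\beta-1}=2v_b$. We also have $2^{-k'}q_{k'}^{\beta-1}\le2v_b$ and $2^{-k}q_k^{\beta-1}\le v_b$. Therefore

$$\mathbb E\varphi\le2(300+50+2)v_b,\qquad2^{2-k}T^{\beta-1}\le4v_b.$$

**Comparison of paths.** By Lemma 9, the last policy of any path has value at least $-1$ plus the total score of that path. The selected path scores at least as much as the path above. Summing the upper bound of Lemma 9 along the latter gives

$$V(g_B)-V(\hat\pi)\lesssim\sum_bv_b^{1/\beta}(D_{k_b}/n)^{1/\beta^*}.\tag{7}$$

In addition, (5) gives

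$$V(\pi)-V(g_B)\le2P(g_B\ne\pi)\le800\rho.$$

**Comparison with the program (2).** For $l\in J_b$, put

$$\Delta_l=\tfrac12(\alpha_bq_l)^{\beta-1},\qquad\alpha_b=\big(D_{k_b}/(nv_b)\big)^{1/\beta},$$

and put $\Delta_l=0$ for $l>\kappa$. Since $v_b\ge2^{-k_b}q_{k_b}^{\beta-1}$, we have $(\alpha_bq_l)^\beta\le2^{k_b}q_{k_b}D_{k_b}/n\le1$. Hence $\Delta_l\le1$. Next,

$$n\sum_{l\in J_b}\frac{2^{-l}\Delta_l^{\beta^*}}{q_l}=2^{-\beta^*}n\alpha_b^\beta v_b\le\frac{D_{k_b}}4.$$

By (6), $\Delta$ is admissible. Its objective value is

$$\tfrac12\sum_b\alpha_b^{\beta-1}v_b=\tfrac12\sum_bv_b^{1/\beta}(D_{k_b}/n)^{1/\beta^*}.$$

The sum in (7) is therefore at most $2\rho$.

We have shown that for each fixed $\pi$,

$$\mathbb P\big(V(\hat\pi)\ge V(\pi)-C\rho_n(q(\pi))\big)\ge1-\delta.$$

The threshold $V(\pi)-C\rho_n(q(\pi))$ is deterministic. Choose policies along which it increases to its supremum over $\Pi$. The corresponding events decrease, and their intersection gives the statement for all $\pi$ simultaneously. ∎

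### A.3 The proof of Theorem 2

**The class.** The contexts are a dummy point $x_0$ and all tuples $(i,k,\sigma,\tau)$. Here $1\le i\le d$, $k\ge1$, $\sigma$ is a finite binary string, and $\tau\ge0$ is an integer with $2^\tau<K$. At such a context, identify the actions $1,\dots,2^\tau$ with the binary strings of length $\tau$.

Let $\theta=(\theta_1,\dots,\theta_d)$ be a tuple of infinite binary strings. Define $\pi_\theta(x_0)=0$ and

$$\pi_\theta(i,k,\sigma,\tau)=\begin{cases}\text{the }\tau\text{ bits of }\theta_i\text{ that follow }\sigma,&\text{if }\sigma\text{ is a prefix of }\theta_i,\\0,&\text{otherwise.}\end{cases}$$

Let $\Pi$ consist of all the $\pi_\theta$.

Suppose $d+1$ contexts were shattered. None of them is $x_0$, so two share the same $i$. At each of these two, one of the two witness actions is nonzero. Taking that action is equivalent to $\theta_i$ having a certain prefix. Two prefix events are disjoint or nested, so one of the four required patterns is missing. Hence the dimension is at most $d$.

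**Reductions.** If $q$ has infinite entries, replace them by the maximum of $n$, $2$ and the finite entries. This adds at most $1$ to the left side of each affected constraint. The right side of such a constraint exceeds that of the last unaffected one (taken as $0$ if there is none) by at least $1$. So admissible sequences remain admissible, while condition (1) becomes stronger. We may therefore assume that $q$ is finite.

Choose an admissible sequence with objective value at least $\rho_n(q)/2$. Split it between the levels with $d(k+j_k)>L$ and the remaining levels, which form an initial segment. Keep the part with the larger objective value, and call it $\Delta$. Then

$$G:=\sum_k2^{-k}\Delta_k\ge\rho_n(q)/4,$$

and one of the following holds:

$$\text{(I)}\quad n\sum_{l\le k}\frac{2^{-l}\Delta_l^{\beta^*}}{q_l}\le2d(k+j_k)\ \text{ for all }k;\qquad\qquad\text{(II)}\quad n\sum_{l\ge1}\frac{2^{-l}\Delta_l^{\beta^*}}{q_l}\le2L.$$

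**Contexts and logging.** Put

$$\eta=2^{-12},\qquad\lambda_k=\lfloor k/2\rfloor+10,\qquad\tau_k=\lfloor\log_2\min(q_k,K)\rfloor-1,\qquad h_k=\lambda_k+\tau_k.$$

The sequence $h_k$ is nondecreasing, and $h_k\ge(k+j_k)/2$.

The *cell* $(i,k)$ consists of the contexts $(i,k,\sigma,\tau_k)$ with $|\sigma|=\lambda_k$. Give each of them mass $\eta2^{-k}/d$. The total mass of all cells is $\frac14\sum_k2^{-\lceil k/2\rceil}=\frac12$. The remaining mass goes to $x_0$, where action $0$ is always logged and all rewards are zero.

In cell $(i,k)$, log each of the actions $1,\dots,2^{\tau_k}$ with probability $1/q_k$. Log action $0$ with the remaining probability, which is at least $1/2$.

In each cell, $\pi_\theta$ takes a nonzero action at exactly one context. Call this context and action the *planted pair*. It determines, and is determined by, the first $h_k$ bits of $\theta_i$. The inverse propensity of $\pi_\theta$ is $q_k$ at a planted context of level $k$, and at most $2$ at all non-planted contexts. Thus

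$$\mathbb P(W_{\pi_\theta}>q_k)\le\sum_{l>k}\eta2^{-l}\le2^{-k},$$

so every $\pi_\theta$ is $q$-covered.

**Rewards.** If $\Delta_k>0$, let $\nu_k^\pm$ put mass $(\frac12\pm\frac14)\Delta_k^{\beta^*}$ at $\Delta_k^{1-\beta^*}$, mass $(\frac12\mp\frac14)\Delta_k^{\beta^*}$ at $-\Delta_k^{1-\beta^*}$, and the rest at $0$. If $\Delta_k=0$, let both laws be the point mass at $0$. These laws have means $\pm\Delta_k/2$ and $\beta$-th absolute moment at most $1$. They satisfy

$$\chi^2(\nu_k^+\|\nu_k^-)=\chi^2(\nu_k^-\|\nu_k^+)\le\tfrac43\Delta_k^{\beta^*}.\tag{8}$$

For $\beta=2$ we may instead use the laws on $\{-1,1\}$ with means $\pm\Delta_k/2$, which also satisfy (8).

In the instance indexed by $\theta$, action $0$ has reward $0$. In cell $(i,k)$, the planted pair has reward law $\nu_k^+$, and every other pair with a nonzero action has law $\nu_k^-$. Consequently $\pi_\theta$ is optimal among all policies. At every context of level $k$, any other action loses at least $\Delta_k/2$.

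**Case (I).** Draw the bits of $\theta$ independently and uniformly. Fix $i$, and condition on the strings $\theta_{i'}$ with $i'\ne i$. Let $\mathbb P_0$ be the law of the data when all nonzero actions in the cells $(i,l)$ have laws $\nu_l^-$. We include the learner's random seed in the data. Let $\mathcal L_{\theta_i}$ be the likelihood ratio of the true law with respect to $\mathbb P_0$.

A given planted pair of level $l$ is observed with probability $\eta2^{-l}/(dq_l)$. Put

$$s_k=n\sum_{l\le k}\frac{\eta2^{-l}}{dq_l}\chi^2(\nu_l^+\|\nu_l^-).$$

By (8) and (I), $s_k\le\frac83\eta(k+j_k)\le h_k/100$.

For one observation, the likelihood ratio minus $1$ has mean zero and vanishes off the planted pairs. Two strings share the planted pair of level $l$ exactly when their first $h_l$ bits agree. So if $l$ is the deepest level they share, then

$$\mathbb E_0[\mathcal L_{\theta_i}\mathcal L_{\theta_i'}]=(1+s_l/n)^n\le e^{s_l}.$$

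For $u\in\{0,1\}^{h_k}$, let $\mathcal L_u$ be the average of $\mathcal L_{\theta_i}$ over uniform extensions of $u$. Averaging over two independent extensions gives

$$\mathbb E_0\mathcal L_u^2\le\sum_{l\ge k}2^{-(h_l-h_k)}e^{s_l}.$$

Let $\hat u$ be any estimate of the first $h_k$ bits of $\theta_i$. By the Cauchy–Schwarz inequality, its probability of being correct is

$$2^{-h_k}\sum_u\mathbb E_0\big[\mathcal L_u\mathbf 1\{\hat u=u\}\big]\le2^{-h_k}\Big(\sum_u\mathbb E_0\mathcal L_u^2\Big)^{1/2}\le\Big(\sum_{l\ge1}2^{-0.98h_l}\Big)^{1/2}\le\frac14.\tag{9}$$

The last step uses $h_l\ge10+\lfloor l/2\rfloor$.

Call cell $(i,k)$ *solved* if, at each of its contexts $x$, the output $\hat\pi$ plays $\pi_\theta(x)$ with probability greater than $1/2$. In a solved cell, the planted pair can be read from $\hat\pi$. By (9), each cell is solved with probability at most $1/4$.

An unsolved cell contributes at least $\eta2^{-k}\Delta_k/(4d)$ to the regret. Over all cells, these amounts sum to $\eta G/4$. By Markov's inequality, with probability at least $1/2$ the solved cells account for at most half of this sum. Hence, for some $\theta$, the regret is at least $\eta G/8$ with probability at least $1/2>\delta$.

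**Case (II).** Let $\theta$ consist of zeros and $\theta'$ of ones. At each planted context of $\theta$, the policies $\pi_\theta$ and $\pi_{\theta'}$ differ. So for any output, its regrets in the two instances add up to at least $\eta G/2$.

By (8), (II) and the inequality $\mathrm{KL}\le\chi^2$,

$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le\frac83\eta\,n\sum_k\frac{2^{-k}\Delta_k^{\beta^*}}{q_k}\le\frac L{100}.$$

The Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb Q(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$ for every event $E$ (Tsybakov, 2009, Chapter 2). Hence, in one of the two instances, the regret is at least $\eta G/4$ with probability at least $\frac14e^{-L/100}$. This exceeds $\delta$, because $L\le1+\log(1/\delta)$ and $\delta\le1/8$.

In both cases, the regret is at least $\eta G/8\ge2^{-17}\rho_n(q)$ with probability greater than $\delta$. ∎

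### A.4 The proof of Proposition 3

Let $\mathcal X=\{1,\dots,8n\}$. For each $U\subset\mathcal X$ of size $2n$, introduce a separate nonzero action $a_U$. Let $\pi_U$ play $0$ on $U$ and $a_U$ elsewhere. One nonzero action identifies the policy, so no two contexts are shattered.

The logging policy always plays $0$. Action $0$ has reward $1$, and all other actions have reward $0$. Draw $U$ uniformly, and let $P$ be uniform on $U$. Then $W_{\pi_U}=1$ and $V(\pi_{U'})=|U\cap U'|/(2n)$.

Suppose $u\le n$ distinct contexts are observed. Given the data, every other context belongs to $U$ with probability $(2n-u)/(8n-u)\le1/4$. So for each $U'$, the conditional mean of $|U\cap U'|$ is at most $u+(2n-u)/4\le5n/4$. Every mixture therefore has expected value at most $5/8$, whereas $V(\pi_U)=1$. Some fixed $U$ is at least as hard as the average. ∎

### A.5 The proofs of Corollaries 4, 5 and 6

*Proof of Corollary 4.* The condition is (1) with $q_k=M$ for all $k$. Here $D_1\asymp D^\circ$ and $D_k\le kD_1$. By (3) and $\beta^*\ge2$,

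$$\rho_n(q)\le(MD_1/n)^{1/\beta^*}\sum_k2^{-k}(k2^k)^{1/2}\lesssim(MD^\circ/n)^{1/\beta^*}.$$

Also $\rho_n(q)\le1$. For the lower bound, take $\Delta_1=\min\{1,(MD_1/n)^{1/\beta^*}\}$ and all other entries zero. ∎

*Proof of Corollary 5.* Let $q=q(\pi)$. Markov's inequality and integration of the quantile function of $W_\pi$ give

$$q_k\le M2^{k/\gamma},\qquad\sum_k2^{-k}q_k^\gamma\le2^\gamma+2\mathbb EW_\pi^\gamma\le3M^\gamma.$$

In particular, $D_k\lesssim_\gamma D^\circ+dk$.

In case 1, $1+1/\gamma<\beta^*$. Summing (3) with weights $2^{-k}$ then yields a convergent series and the stated upper bound. The lower bound follows from Corollary 4.

In case 2, put

$$\varepsilon=\min\{1,(M\Lambda/n)^{\gamma/(1+\gamma)}\},\qquad h=\lfloor\log_2(1/\varepsilon)\rfloor+1.$$

Then $\varepsilon/2\le2^{-h}\le\varepsilon$ and $h\le1+\log_2(2+n/(Md))$, so $D_h\lesssim_\gamma\Lambda$. Since $1+1/\gamma\ge\beta^*$, every admissible $\Delta$ satisfies $\Delta_k^{1+1/\gamma}\le\Delta_k^{\beta^*}$. Hölder's inequality gives

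$$\sum_{k\le h}2^{-k}\Delta_k\le\Big(\sum_{k\le h}\frac{2^{-k}\Delta_k^{\beta^*}}{q_k}\Big)^{\frac\gamma{1+\gamma}}\Big(\sum_k2^{-k}q_k^\gamma\Big)^{\frac1{1+\gamma}}\lesssim_\gamma\Big(\frac{M\Lambda}n\Big)^{\frac\gamma{1+\gamma}}.$$

The levels beyond $h$ contribute at most $\varepsilon$, and $\rho_n(q)\le1$. This proves the upper bound.

For the lower bound, take the profile with $q_k=2$ for $k<h$ and $q_k=\bar q$ for $k\ge h$, where

$$\bar q=\max\big\{2,\ M\big((1-2^{-\gamma})2^{h-1}\big)^{1/\gamma}\big\}.$$

Every policy covered by this profile meets the moment condition. This is clear if $\bar q=2$. Otherwise $M\ge4$ gives $\mathbb EW_\pi^\gamma\le2^\gamma+2^{1-h}\bar q^\gamma\le M^\gamma$.

For this profile, $D_h\gtrsim_\gamma D^\circ+dh$. The definition of $h$ gives $n\le M\Lambda2^{h(1+1/\gamma)}$. Using $\log_2(2+x)\le2+x/2$, we obtain

$$\Lambda\le D^\circ+dh(1+1/\gamma)+d\log_2(2+\Lambda/d)\le D^\circ+dh(3+1/\gamma)+\Lambda/2.$$

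Hence $D_h\gtrsim_\gamma\Lambda$. Since $\bar q\gtrsim_\gamma M2^{h/\gamma}$, it follows that $2^h\bar qD_h/n\gtrsim_\gamma1$. The sequence with $\Delta_h=\min\{1,2^h\bar qD_h/n\}$ and all other entries zero is admissible. Therefore $\rho_n(q)\gtrsim_\gamma\varepsilon$, and Theorem 2 applies. ∎

*Proof of Corollary 6.* Put $x_k=2^{-k}\Delta_k$. The constraints in (2) become $0\le x_k\le2^{-k}$ and $n\sum_{l\le k}x_l^2\le D_k$, where $dk+L\le D_k\le2dk+L$.

With $k=\lceil\ell\rceil$, the Cauchy–Schwarz inequality gives

$$\sum_lx_l\le\sqrt{kD_k/n}+2^{-k}\lesssim\sqrt{\ell(d\ell+L)/n}.$$

Conversely, let $h=\lfloor\ell/8\rfloor$. Set $x_l=\sqrt{(dh+L)/(hn)}$ for $h<l\le2h$, and $x_l=0$ otherwise. On this range $x_l\le2^{-\ell/2}\le2^{-l}$, and $n\sum_lx_l^2=dh+L\le D_{h+1}$. So the sequence is admissible, and its objective value is $\sqrt{h(dh+L)/n}\gtrsim\sqrt{\ell(d\ell+L)/n}$. ∎
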